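# Approximate Inference Turns Noise into Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Khan et al. (2019) convert a trained deep neural network (DNN) into a Gaussian process (GP) and tune the network with the GP's marginal likelihood. A marginal likelihood guards against overfitting because it integrates to one over the labels. We ask whether this one does. For a single label it does, for every smooth network. For $N$ labels it need not, and we compute the integral exactly for two architectures. Our main result shows that the excess can defeat model selection. For a wide tanh network on one-dimensional inputs, trained to a global minimum, the GP marginal likelihood exceeds the *true* density of the data by a factor $\exp(N/\mathrm{polylog}\,N)$. The selected network then has squared error at least $(\log N)^{-5}$, although the same architecture attains $N^{-2/3}$. For diagonal linear networks with many features, tuning a single weight-decay parameter memorizes pure noise.

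## 1 Introduction

The marginal likelihood lets us choose hyperparameters without a validation set. Its usual justification is Occam's razor: every model has one unit of probability to spread over all datasets, so no model can score well on all of them.

For DNNs the marginal likelihood is intractable. The DNN2GP method of Khan et al. [1] builds a GP from the Jacobian of the trained network and uses the marginal likelihood of that GP instead. In their experiments with tanh networks, this picks hyperparameters with low test error. However, both the kernel and the targets of the GP depend on the labels, so it is unclear how much probability the method hands out.

In this paper, we study this total, which we call the *mass*. We first compute it exactly in three cases (Theorem 1). We then show that excess mass can fall on typical data and mislead hyperparameter tuning. This happens for diagonal linear networks (Theorem 2). It also happens for one-hidden-layer tanh networks on scalar inputs, the architecture of the synthetic tuning experiment in [1] (Theorem 3 and Corollary 4). The latter result holds for every regression function of bounded variation, with the noise model correctly specified.

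### 1.1 Related Work

For the squared loss, the GP marginal likelihood is MacKay's Laplace evidence [2] with a Gauss–Newton Hessian [3]. Immer et al. [4] scale it to large models, use one prior precision per layer, and motivate it by the argument above. Penny and Roberts [5] observed that evidence-based selection needs many more examples than weights, and the classical Laplace asymptotics are known to fail in singular models [6]. More recent analyses concern unconverged training, normalization layers and rescaling symmetries [7, 8, 9]. None of those three issues is present in our tanh networks.

The closest results are on overfitting. Ober et al. [10] and Lotfi et al. [11] show that an exact marginal likelihood can overfit when many hyperparameters are optimized. Harvey et al. [12] prove that low-rank variational bounds overestimate the signal-to-noise ratio in linear regression. Our effect occurs with the full Gauss–Newton matrix, at hyperparameters fixed before seeing the labels, and it gives a lower bound on the convergence rate. We know of no earlier such bound for this criterion, and no earlier computation of its mass.

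Our proofs borrow the signed-root substitution of likelihood asymptotics [13], the link between diagonal networks and the lasso [14], and the convex view of wide networks [15]. They also draw on total-variation denoising [16], the renewal structure of Brownian extrema [17], and the analysis of Brownian taut strings [18].

## 2 The GP Marginal Likelihood of a DNN

Fix $N$ inputs with labels $y\in\mathbb R^N$. Let $f(w)\in\mathbb R^N$ collect the network outputs, assumed continuously differentiable in the weights $w$. Training minimizes

$$\bar\ell(w)=\frac{|y-f(w)|^2}{2\sigma^2}+\frac12 w^\top\Pi w,$$

where $|\cdot|$ is the Euclidean norm and $\Pi\succ0$ is the prior precision. In [1], $\Pi=\delta I$.

Let $J$ be the Jacobian at a minimizer $w_*$. DNN2GP uses the kernel matrix $K=J\Pi^{-1}J^\top$ and the targets $\tilde y=Jw_*+y-f(w_*)$. Its marginal likelihood is

$$Z(y)=\mathcal N(\tilde y\mid 0,K+\sigma^2I).$$

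Put $\alpha=(y-f(w_*))/\sigma^2$. Stationarity gives $\Pi w_*=J^\top\alpha$, so $\tilde y=(K+\sigma^2I)\alpha$ and

$$2\bar\ell(w_*)=\alpha^\top(K+\sigma^2I)\alpha,\qquad Z(y)=\frac{e^{-\bar\ell(w_*)}}{\sqrt{\det\big(2\pi(K+\sigma^2I)\big)}}.\tag{1}$$

From now on, $w_*$ is any global minimizer, chosen measurably in $y$. The **mass** is $M=\int Z(y)\,dy$, where the network is retrained for each $y$. If the labels have density $p_0$, Markov's inequality gives

$$\mathbb P\big(Z(y)\ge e^t p_0(y)\big)\le Me^{-t}.\tag{2}$$

An exact marginal likelihood has $M=1$, so it rarely beats the truth by more than a few nats.

We also allow $\sigma=0$. Then $w_*$ minimizes $\bar\ell(w)=\frac12w^\top\Pi w$ subject to $f(w)=y$. By Lagrange multipliers, the formula for $Z$ in (1) still holds whenever $K$ is invertible.

## 3 Relating the Mass to the Architecture

Let $X\in\mathbb R^{N\times D}$ be the input matrix, with columns $X_j$. A *deep linear network* computes the scalar $W_L\cdots W_1x$. A *diagonal network* computes $\sum_ja_ju_jx_j$. For both we take $\Pi=\delta I$.

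**Theorem 1.**

1. *If $N=1$ and $\sigma>0$, then $M=1$ for every network.*
2. *For a deep linear network with linearly independent inputs and $\sigma=0$, we have $M=L^{-(N-1)/2}$.*
3. *Suppose $Q=\mathrm{conv}\{\pm X_j\}$ has dimension $N$ and each facet contains exactly $N$ of the $2D$ points $\pm X_j$. For a diagonal network with $\sigma=0$, we have $M=2^{-N}\,\#\{\text{facets of }Q\}$.*

The proof is in Appendix A.1. Thus depth can remove mass, while a choice among features can add it. The next theorem shows that, with many features, all label vectors get a nearly perfect score at once.

**Theorem 2.** *Consider a diagonal network with $\sigma=1$. Let $X$ have independent standard normal entries, with $N\to\infty$, $D/N\to\infty$ and $\log D=o(N)$. Fix $t\ge1$. With probability tending to one, the choice $\delta=t\sqrt N$ gives*

$$\log Z(y)\ge-\frac N2\log2\pi-\frac{N+|y|^2}{t}\qquad\text{for all }y.$$

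*Every $\delta$ that scores at least as well has $|y-f(w_*)|^2\le2(N+|y|^2)/t$.*

The proof is in Appendix A.2. Since $t$ is arbitrary, maximizing $Z$ over $\delta$ drives the mean squared training error to zero whenever $|y|^2=O(N)$. In particular, it memorizes pure noise, although a large $\delta$ would return the correct function $0$.

## 4 Relating Excess Mass to Overfitting in Tanh Networks

We now consider the fully connected network

$$f_w(x)=\sum_{j=1}^m a_j\tanh(u_jx+b_j).$$

The inputs $0\le x_1<\dots<x_N\le1$ have gaps of at least $N^{-\gamma}$, for a fixed $\gamma\ge1$. This covers the grid $i/N$ and, with probability tending to one, uniform random inputs with $\gamma=3$.

The labels are $y_i=f_0(x_i)+\epsilon_i$, where $f_0$ is a fixed function of bounded variation and the $\epsilon_i$ are independent standard normals. Write $f^0=(f_0(x_i))_i$, so the true density is $p_0(y)=\mathcal N(y\mid f^0,I)$. The error of a fit $f\in\mathbb R^N$ is $\mathrm{err}(f)=|f-f^0|^2/N$. This is its excess test error on fresh labels at the same inputs.

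We use prior precision $\delta_1$ for $(u,b)$ and $\delta_2$ for $a$. With $q=6\gamma+16$, consider the family

$$m\ge N^q,\qquad\sigma=1,\qquad\delta_1=\frac1{mN^q},\qquad\delta_2=\frac m{Ns^2}.\tag{3}$$

A larger $s$ means weaker regularization. Split $K=K_1+K_2$ into its hidden-layer and output-layer parts. By (1) and $\det(I+K_1+K_2)\le\det(I+K_1)\det(I+K_2)$,

$$\log\frac{Z}{p_0}\ge\Big[\tfrac12|\epsilon|^2-\bar\ell(w_*)\Big]-\tfrac12\log\det(I+K_2)-\tfrac12\log\det(I+K_1).\tag{4}$$

We bound the three terms in turn.

**Step A (Gain from Fitting Noise):** Training reduces to total-variation denoising. Placing steps at the extrema of the partial sums of the noise shows that the bracket is at least $(\Gamma-o_P(1))Ns$. The constant $\Gamma$ is absolute and strictly greater than one.

**Step B (Cost of the Output Layer):** For every choice of hidden weights, the second term costs at most $Ns$. This is less than the gain in Step A.

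**Step C (Cost of the Hidden Layer):** The last term ought to pay for the choice of step locations. However, the trained units are saturated at almost all inputs, so their Jacobians hardly register that choice. Only $O_P(Ns^{3/2})$ inputs contribute appreciably, and each costs $O(\log N)$.

Together these steps give our main result, which is proved in Appendix A.3.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for the family (3) as $N\to\infty$.*

1. *If $N^{-2/3}\le s\le1$, then $\mathrm{err}(f(w_*))=O_P(s)$.*
2. *If $sN^{2/3}\to\infty$ and $s\log^2N\to0$, then with probability tending to one,*
$$Z(y)\ge e^{cNs}\,p_0(y).$$

In part 2, inequality (2) forces $M\ge\frac12e^{cNs}$ for large $N$. The network's exact marginal likelihood is at most $Np_0(y)$ with probability at least $1-1/N$. So $Z$ overestimates it by a factor of at least $e^{cNs}/N$.

The choice $s=N^{-2/3}$ attains the usual rate for functions of bounded variation [16]. The GP marginal likelihood rejects it.

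**Corollary 4.** *Consider any collection of networks, priors and noise variances, each trained to a stationary point. Suppose it includes a global minimizer for (3) with $s=(\log N)^{-9/4}$. With probability tending to one, every candidate that scores at least as well as this one has*

$$\mathrm{err}\ge(\log N)^{-5}.$$

The proof is in Appendix A.4. Enlarging the search, or also tuning the noise variance, cannot restore a polynomial rate.

**A single prior precision:** Multiplying the labels, $\sigma$ and the output weights by $\sqrt{\delta_2/\delta_1}$ leaves $Z/p_0$ unchanged and makes $\Pi=\delta_1I$. On that label scale, Theorem 3 therefore applies to the isotropic prior of [1].

## 5 Discussion and Future Work

The GP marginal likelihood charges for the directions in which the network is sensitive to its weights. It can miss discrete choices made during training, such as which features to use or where to place a step. We have shown that the missing charge can outweigh the entire complexity penalty.

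Theorem 3 is asymptotic. It needs a large polynomial width, which we did not optimize, and a weak prior on the hidden layer. It therefore does not contradict the small experiments in [1]. Our results concern retraining and comparing scores. They do not cover the online updates of [4], the variational form of DNN2GP, or classification. It remains open whether width comparable to $N$ suffices, and whether the error of the selected tanh network can stay bounded away from zero.

## A Proofs

### A.1 Proof of Theorem 1

**Part 1.** Let $E(y)=\min_w\bar\ell(w)$. The function $E(y)-y^2/(2\sigma^2)$ is concave, so $E$ is locally Lipschitz. Wherever $E$ is differentiable, $E'=\alpha$, because the loss at fixed $w_*$ touches $E$ from above. By (1), for almost every $y$,

$$Z=(2\pi)^{-1/2}e^{-E}\,|E'|/\sqrt{2E}.$$

The set $\{E\le t\}$ is the image of the ellipsoid $\{(w,r):r^2/\sigma^2+w^\top\Pi w\le2t\}$ under $(w,r)\mapsto f(w)+r$. It is therefore a compact interval. So $E$ increases from $0$ to $\infty$ on each side of $f(0)$, and each side contributes $\int_0^\infty(4\pi E)^{-1/2}e^{-E}dE=\frac12$.

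**Part 2.** Put $\beta^\top=W_L\cdots W_1$. Then $|\beta|\le\prod_l\|W_l\|_F\le(|w|^2/L)^{L/2}$. For $\beta\neq0$, equality holds exactly when $W_l=t\,n_ln_{l-1}^\top$, where $t=|\beta|^{1/L}$ and the $n_l$ are unit vectors with $n_0=\beta/|\beta|$ and $n_L=1$.

The optimal $\beta$ lies in the span of the inputs, so we may take $X$ square and invertible. Differentiating layer by layer gives

$$K=\delta^{-1}t^{2L-2}X\big(I+(L-1)n_0n_0^\top\big)X^\top.$$

In polar coordinates, $dy=|\det X|\,Lt^{LN-1}\,dt\,dn_0$. Hence

$$Z\,dy=\sqrt L\,(\delta/2\pi)^{N/2}e^{-\delta Lt^2/2}\,t^{N-1}\,dt\,dn_0,$$

which integrates to $L^{(1-N)/2}$.

**Part 3.** Put $\beta_j=a_ju_j$. At a minimizer $a_j^2=u_j^2=|\beta_j|$, so

$$\tfrac\delta2|w_*|^2=\delta\|\beta\|_1,\qquad K=\tfrac2\delta\sum_j|\beta_j|X_jX_j^\top.\tag{5}$$

The cones over the facets of $Q$ partition $\mathbb R^N$ up to a null set. Inside one cone, the minimum $\ell_1$-norm solution of $X\beta=y$ is unique and uses that facet's $N$ vertices. Changing variables to their coefficients, the cone contributes

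$$\Big(\int_0^\infty\sqrt{\delta/(4\pi b)}\;e^{-\delta b}\,db\Big)^N=2^{-N}.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

With probability tending to one, $\max_j|X_j|^2\le2N$, by a union bound. Halfspaces in $\mathbb R^N$ have VC dimension $N+1=o(D)$. By the Vapnik–Chervonenkis theorem, the fraction of columns with $X_j\cdot z\ge t^2$ thus converges to a positive constant, uniformly over unit vectors $z$. So we may also assume $\max_j|X_j\cdot z|\ge t^2|z|$ for all $z$.

By (5), $\beta$ solves the lasso. Its optimality conditions give $|X_j\cdot\alpha|\le\delta$, hence $|\alpha|\le\sqrt N/t$. They also give $\delta\|\beta\|_1=\alpha\cdot(y-\alpha)\le|y|^2/4$. Therefore

$$\bar\ell(w_*)\le\alpha\cdot y\le\frac{N+|y|^2}{2t},\qquad\log\det(I+K)\le\operatorname{tr}K\le\frac{4N}\delta\|\beta\|_1\le\frac{|y|^2}{t^2}.$$

Now (1) gives the first claim. For any $\delta$, it also gives $\log Z\le-\frac N2\log2\pi-\frac12|y-f(w_*)|^2$, which proves the second. $\blacksquare$

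### A.3 Proof of Theorem 3

Throughout, $N$ is large and implicit constants depend only on $\gamma$ and $f_0$. Put $\lambda=\delta_2/m=1/(Ns^2)$, so that $1/N\le\lambda\le Ns$. The event $|y|\le N$ has probability tending to one.

**Steps and units.** For $0\le k\le N$, let $v_k\in\mathbb R^N$ equal $-1$ in its first $k$ entries and $+1$ elsewhere. Then $v_N=-v_0$ and $v_{i-1}-v_i=2e_i$. Every vector has a unique expansion $f=\sum_{k<N}c_kv_k$, with

$$c_0=(f_1+f_N)/2,\qquad c_k=(f_{k+1}-f_k)/2\quad(1\le k<N).$$

Define $\|f\|=\sum_k|c_k|$. The dual norm is $\|r\|_*=\max_k|r\cdot v_k|$, and $|r_i|\le\|r\|_*$. Since $f_0$ has bounded variation, $\|f^0\|\le V$ for a constant $V$.

Changing the signs of $(a_j,u_j,b_j)$ affects neither the loss nor the kernel, so we may assume $u_j\ge0$. For one unit, put $z_i=ux_i+b$, with $z_0=-\infty$ and $z_{N+1}=\infty$. Its output $\phi=(\tanh z_i)_{i=1}^N$ is a convex combination of steps:

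$$\phi=\sum_{k=0}^N\mu_kv_k,\qquad\mu_k=\frac12\int_{z_k}^{z_{k+1}}\operatorname{sech}^2z\,dz.\tag{6}$$

Conversely, let $R=N^{\gamma+1}$. Each $\pm v_k$ is entrywise within $2e^{-N}$ of a unit with $u^2+b^2\le2R^2$, which we call a *steep unit*. For $0<k<N$, take $\pm\tanh\big(R(x-\frac{x_k+x_{k+1}}2)\big)$. For $\pm v_0$, take $\pm\tanh R$.

**The convex problem.** Let $\hat f$ minimize

$$F(f)=\tfrac12|y-f|^2+\tfrac\lambda2\|f\|^2.$$

Denote its coefficients by $\hat c_k$, and put $\hat r=y-\hat f$, $A=\|\hat f\|$ and $h=\lambda A$. The optimality conditions are

$$|\hat r\cdot v_k|\le h\ \text{ for all }k,\qquad\hat r\cdot v_k=h\operatorname{sgn}\hat c_k\ \text{ if }\hat c_k\ne0.\tag{7}$$

**Lemma 1.** *If $|y|\le N$, then $\bar\ell(w_*)\le F(\hat f)+N^{-3}$ and $|f(w_*)-\hat f|\le1/N$.*

*Proof.* By (6) and Cauchy–Schwarz, $\lambda\|f(w)\|^2\le\lambda(\sum_j|a_j|)^2\le\delta_2|a|^2$. Strong convexity then gives

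$$\bar\ell(w)\ge F(f(w))\ge F(\hat f)+\tfrac12|f(w)-\hat f|^2.$$

It therefore suffices to prove the first claim. If $A=0$, take $w=0$. Otherwise, for each nonzero $\hat c_k$, use $n_k=\lceil(m-N)|\hat c_k|/A\rceil$ steep units with output weight $\hat c_k/n_k$. Set the remaining weights to zero. Since $\lambda A^2\le|y|^2\le N^2$, the output penalty is at most

$$\tfrac\lambda2A^2\,\frac m{m-N}\le\tfrac\lambda2A^2+N^{3-q}.$$

The hidden penalty is at most $\delta_1mR^2=N^{2\gamma+2-q}$. The data term is exponentially close to that of $\hat f$. $\square$

**Lemma 2.** *We have $\mathbb E|\hat f-f^0|^2=O(Ns)$ and $\mathbb EA=O(Ns^{3/2})$.*

*Proof.* Write $\epsilon_i=s^{-1/2}\big(W(is)-W((i-1)s)\big)$ for a Brownian motion $W$. Let $0=\tau_0<\tau_1<\cdots$ be the successive times at which $W$ has moved by $1$. Let $\tilde W$ interpolate $W$ linearly between these times, so that $|W-\tilde W|\le2$.

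Define $\epsilon'$ from $\tilde W$ as $\epsilon$ is defined from $W$. The partial sums of $\epsilon-\epsilon'$ are bounded by $2s^{-1/2}$, so $\|\epsilon-\epsilon'\|_*\le6s^{-1/2}$. With $n^*=\min\{n:\tau_n\ge Ns\}$,

$$|\epsilon'|^2\le\int_0^{Ns}\tilde W'(t)^2\,dt\le\sum_{n\le n^*}\frac1{\tau_n-\tau_{n-1}}.$$

Since $\mathbb E[1/\tau_1]<\infty$, Wald's identity and the elementary renewal theorem give $\mathbb E|\epsilon'|^2=O(Ns)$.

Put $g=\hat f-f^0$. From $F(\hat f)\le F(f^0)$ we get

$$\tfrac12|g|^2+\tfrac\lambda2A^2\le\epsilon\cdot g+\tfrac\lambda2V^2\le|\epsilon'||g|+6s^{-1/2}(A+V)+\tfrac\lambda2V^2.$$

Young's inequality yields $\frac14|g|^2+\frac\lambda4A^2\le|\epsilon'|^2+72Ns+\lambda V^2$. Take expectations and use $\lambda\le Ns$. $\square$

Lemmas 1 and 2 prove part 1. We now assume the conditions of part 2.

**Lemma 3 (Step A).** *There is an absolute constant $\Gamma>1$ with $F(\hat f)\le\frac12|\epsilon|^2-(\Gamma-o_P(1))Ns$.*

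*Proof.* We build a test function from the alternating extrema of a Brownian motion $W$. Set $\tau_0=0$ and

$$W_n(t)=(-1)^{n-1}\big(W(\tau_{n-1}+t)-W(\tau_{n-1})\big).$$

Let $\tau_n-\tau_{n-1}$ be the first time that $W_n$ is $1$ below its running maximum. Call that maximum $\xi_n$, and let $\rho_n-\tau_{n-1}$ be the time at which it is attained.

These pieces are independent and identically distributed, by the strong Markov property. By Lévy's theorem, the distance below the running maximum is a reflected Brownian motion, so $\mathbb E\tau_1=1$. Then $\mathbb EW(\tau_1)=0$ gives $\mathbb E\xi_1=1$.

For $n\ge2$, put $T_n=\rho_n-\rho_{n-1}$. On $[\rho_{n-1},\rho_n]$, the path $W$ changes by $(-1)^{n-1}(1+\xi_n)$ and stays between its endpoint values. The sequence $(\xi_n,T_n)$ is stationary and 1-dependent, with $\mathbb ET_n=1$.

For $\eta\in[0,1]$, put $G_n=1+\eta\,\mathbf 1\{\xi_n>T_n\}$. Let $G(t)=(-1)^{n-1}G_n$ on $[\rho_{n-1},\rho_n)$, and let $G=0$ before $\rho_1$. By the law of large numbers, almost surely as $t\to\infty$,

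$$\frac1t\int_0^tG\,dW\to p,\qquad\frac1t\int_0^tG^2\to\omega,\qquad\frac{\mathrm{TV}_{[0,t]}(G)}{2t}\to\nu,$$

where $p=\mathbb E[G_2(1+\xi_2)]$, $\omega=\mathbb E[G_2^2T_2]$ and $\nu=\mathbb EG_2$. The first integral is a pathwise finite sum.

Define $\Gamma=p^2/(4\nu\sqrt\omega)$. At $\eta=0$ we have $(p,\omega,\nu)=(2,1,1)$, so $\Gamma=1$, and

$$\frac{d\log\Gamma}{d\eta}\Big|_{\eta=0}=\mathbb E\big[\mathbf 1\{\xi_2>T_2\}\big((1+\xi_2)-1-T_2\big)\big]=\mathbb E(\xi_2-T_2)_+.$$

This is positive. Indeed, with positive probability $W$ stays within $1/10$ of the path that goes linearly from $0$ to $-3$ and back during $[0,1]$. On that event $T_2\le1<\xi_2$. Fix a small $\eta>0$ for which $\Gamma>1$.

We now discretize. Put $\theta=s\sqrt\omega/\nu$ and $\kappa=p/(2\omega)$, and note that $N\theta\to\infty$. Set

$$\epsilon_i=\theta^{-1/2}\big(W(i\theta)-W((i-1)\theta)\big),\qquad g_i=\kappa\,\theta^{-1/2}\int_{(i-1)\theta}^{i\theta}G.$$

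Then $\epsilon\cdot g=\kappa\int_0^{N\theta}G\,d\bar W$, where $\bar W$ interpolates $W$ linearly on this grid. A union bound gives $\sup_{[0,N\theta]}|W-\bar W|=O_P(\sqrt{\theta\log N})=o_P(1)$. Integrating by parts, replacing $\bar W$ by $W$ changes the integral by at most $\mathrm{TV}(G)\sup|W-\bar W|=o_P(N\theta)$.

Averaging over cells increases neither the $L^2$ norm nor the variation. Hence

$$\epsilon\cdot g=N\theta\big(\kappa p+o_P(1)\big),\qquad|g|^2\le N\theta\big(\kappa^2\omega+o_P(1)\big),\qquad\|g\|\le N\theta^{3/2}\big(\kappa\nu+o_P(1)\big).$$

Since $V=o(N\theta^{3/2})$, the choice of $\theta$ gives $\lambda\|f^0+g\|^2\le N\theta(\kappa^2\omega+o_P(1))$. Therefore

$$F(f^0+g)\le\tfrac12|\epsilon|^2-N\theta\big(\kappa p-\kappa^2\omega-o_P(1)\big).$$

Finally, $\theta(\kappa p-\kappa^2\omega)=\Gamma s$. $\square$

**Lemma 4 (Step B).** *For all weights, $\frac12\log\det(I+K_2)\le Ns$.*

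*Proof.* We have $K_2=(\lambda m)^{-1}\sum_j\phi_j\phi_j^\top$. By (6) and Jensen's inequality, $K_2\preceq\lambda^{-1}\sum_{k<N}\pi_kv_kv_k^\top$ for some probability vector $\pi$.

The orthogonal map $Sf=(-f_N,f_1,\dots,f_{N-1})$ sends $v_k$ to $v_{k+1}$, so it permutes the matrices $v_kv_k^\top$ cyclically. By concavity of $\log\det$, the uniform $\pi$ is the worst case. Thus $\det(I+K_2)\le\det(I+s^2UU^\top)$, where $U=[v_0,\dots,v_{N-1}]$.

From $(I-S)U=2I$ we get $UU^\top=4(2I-S-S^\top)^{-1}$. Write $s=\sinh\vartheta$ and $\chi=e^{2\vartheta}$. Then

$$(2+4s^2)I-S-S^\top=\chi^{-1}(\chi I-S)(\chi I-S)^\top,\qquad\det(\chi I-S)=\chi^N+1.$$

It follows that $\det(I+s^2UU^\top)=\frac14\chi^{-N}(\chi^N+1)^2=\cosh^2(N\vartheta)\le e^{2Ns}$. $\square$

Step C takes two lemmas. The first shows that the units are saturated wherever the residual $r=y-f(w_*)$ is not tiny.

**Lemma 5.** *Suppose $|y|\le N$. Then $(K_1)_{ii}\le2N^{q+3}$ for all $i$, and $(K_1)_{ii}\le450N^{-2}$ if $|r_i|\ge1/N$.*

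*Proof.* We have

$$(K_1)_{ii}=\frac{1+x_i^2}{\delta_1}\sum_ja_j^2\operatorname{sech}^4(u_jx_i+b_j).\tag{8}$$

Comparing with $w=0$ gives $|r|\le N$ and $|a|^2\le N^3/m$, which proves the first claim. Stationarity gives $|a_j|=|r\cdot\phi_j|/\delta_2\le N^3/m$.

Fix a unit with $a\ne0$, dropping the index $j$. Define

$$d_k=\|r\|_*-\operatorname{sgn}(a)\,r\cdot v_k\ge0,\qquad d=\sum_k\mu_kd_k=\|r\|_*-\operatorname{sgn}(a)\,r\cdot\phi.$$

Keeping $a$ fixed, replace this unit by a steep unit for a signed step $v$ with $\operatorname{sgn}(a)\,r\cdot v=\|r\|_*$. The loss cannot decrease, so

$$|a|\,d\le2e^{-N}|a|\,\|r\|_1+2Na^2+\delta_1R^2\le N^{2\gamma+6-q}/m.\tag{9}$$

For a lower bound on $d$, note that $d_{i-1}+d_i\ge|d_{i-1}-d_i|=2|r_i|$ and $d_0+d_N=2\|r\|_*\ge2|r_i|$. We apply $\operatorname{sech}^2(z+t)\ge e^{-2|t|}\operatorname{sech}^2z$ in (6).

- If $u\ge1$, then $\mu_{i-1},\mu_i\ge\frac12e^{-2}N^{-\gamma}\operatorname{sech}^2z_i$.
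- If $u<1$, then $z_1$ and $z_N$ are within $1$ of $z_i$, so $\mu_0,\mu_N\ge\frac14e^{-2}\operatorname{sech}^2z_i$.

In both cases, $d\ge N^{-\gamma}|r_i|\operatorname{sech}^2(z_i)/15$. If $|r_i|\ge1/N$, then (9) gives $|a|\operatorname{sech}^2z_i\le15N^{3\gamma+7-q}/m$. Substituting in (8) gives $(K_1)_{ii}\le450N^{6\gamma+14-q}=450N^{-2}$. $\square$

**Lemma 6.** *The set $B=\{i:|\hat r_i|\le2/N\}$ has size $O_P(Ns^{3/2})$.*

*Proof.* For $1\le i<N$, write $y=\bar y+t(e_{i+1}-e_i)$ with $t=(y_{i+1}-y_i)/2$. The variable $t$ is independent of $\bar y$. It is normal, with variance $\frac12$ and mean in $[-V,V]$.

Let $f^{(i)}$ minimize $F$ subject to $c_i=0$. Denote its coefficients by $c^{(i)}_k$, and put $h^{(i)}=\lambda\|f^{(i)}\|$. Changing $t$ changes $y\cdot v_k$ only for $k=i$. Hence $f^{(i)}$ depends only on $\bar y$, and it satisfies the analogue of (7) for all $k\ne i$.

*A good event.* With probability tending to one, at least $c'N$ indices $k$ have $|y_{k+1}-y_k|\ge4$, for an absolute $c'>0$. This follows from the independence of these events for odd $k$. Call this event $\Omega$.

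On $\Omega$, every $h^{(i)}$ is at least $1$. Otherwise $|y_l-f_l^{(i)}|<1$ for $l\notin\{i,i+1\}$, so all but three of these indices have $|c_k^{(i)}|\ge1$. Since $s\to0$, this gives $h^{(i)}\ge\lambda(c'N-3)>1$, a contradiction. The same argument gives $h\ge1$.

Fix $2\le i<N$. We bound $\mathbb P(i\in B,\ \Omega)$ in three cases.

*Case 1: $\hat c_i=0$ or $\hat c_{i-1}=0$.* If $\hat c_i=0$, then $\hat r_i=\bar y_i-t-f_i^{(i)}$. Since $t$ has a bounded density given $\bar y$, this contributes $O(1/N)$. The event $\hat c_{i-1}=0$ is handled in the same way, with $i-1$ in place of $i$.

*Case 2: $\hat c_{i-1}$ and $\hat c_i$ have opposite signs.* By (7), $|\hat r_i|=h\ge1$, so $i\notin B$.

*Case 3: they have the same sign.* Replacing $y$ by $-y$ covers the negative sign, so suppose both are positive. We condition on $\bar y$ and show that $t$ must lie in a short interval.

Let $t_0$ be the value of $t$ at which $(y-f^{(i)})\cdot v_i=h^{(i)}$. By (7),

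$$\hat f=f^{(i)}\quad\text{for }t\in[t_0-h^{(i)},\,t_0].\tag{10}$$

Let $r^0$ be the residual at $t_0$. Since $r^0\cdot v_i\ge r^0\cdot v_{i\pm1}$, we have $r_i^0\le0\le r_{i+1}^0$. In particular, $t_0=(r^0_{i+1}-r^0_i)/2\ge0$.

Suppose Case 3 occurs at $t=t_0+d$. Then $\hat r_i=0$ by (7). Put $\Delta f=\hat f-f^{(i)}$ and $\Delta r=\hat r-r^0$, so that $\Delta f+\Delta r=d(e_{i+1}-e_i)$. The residuals are subgradients of the convex penalty, so $\Delta f\cdot\Delta r\ge0$. It follows that $0<|\Delta f|^2\le2d\,\hat c_i$, and thus $d>0$.

Next, $\Delta r_i\ge0$, so $\Delta f_i\le-d$ and $\Delta f_i\Delta r_i\le0$. Also $\Delta f_{i+1}\Delta r_{i+1}\le d^2/4$, while $\Delta r_l=-\Delta f_l$ at every other index. Summing gives

$$0\le\Delta f\cdot\Delta r\le d^2/4-(\Delta f_{i-1})^2.$$

Consequently,

$$0<2\hat c_{i-1}=2c^{(i)}_{i-1}+\Delta f_i-\Delta f_{i-1}\le2c_{i-1}^{(i)}-d/2.$$

So $t$ lies in $(t_0,\ t_0+4|c_{i-1}^{(i)}|)$.

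Since $t_0\ge0$, the density of $t$ on $[t_0,\infty)$ is at most $C\,\mathbb P(t\in[t_0-1,t_0]\mid\bar y)$, with $C=e^{(V+1)^2}$. Using (10),

$$\mathbb P\big(\hat c_{i-1}>0,\ \hat c_i>0,\ h^{(i)}\ge1\big)\le4C\,\mathbb E\Big[|c_{i-1}^{(i)}|\,\mathbf 1\{h^{(i)}\ge1,\ t\in[t_0-1,t_0]\}\Big]\le4C\,\mathbb E|\hat c_{i-1}|.$$

Summing over $i$ and adding the two endpoints gives $\mathbb E[\,|B|\mathbf 1_\Omega]=O(1+\mathbb EA)$. Lemma 2 finishes the proof. $\square$

**Conclusion.** Suppose $|y|\le N$. By Lemma 1, $|r_i|\ge1/N$ outside $B$. Hadamard's inequality and Lemmas 5 and 6 give

$$\log\det(I+K_1)\le\frac{450}N+|B|\log(1+2N^{q+3})=O_P(Ns^{3/2}\log N)=o_P(Ns).$$

Substituting this and Lemmas 1, 3 and 4 in (4) yields $\log(Z/p_0)\ge(\Gamma-1-o_P(1))Ns$. Part 2 follows with $c=(\Gamma-1)/2$. $\blacksquare$

### A.4 Proof of Corollary 4

Let a candidate have fit $f'$, noise level $\sigma'$ and score $Z'$. Put $\rho=|y-f'|/\sqrt N$. Formula (1) holds at any stationary point, so

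$$Z'\le(2\pi\sigma'^2)^{-N/2}e^{-N\rho^2/(2\sigma'^2)}\le(2\pi e\rho^2)^{-N/2}.$$

Also $\log p_0(y)=-\frac N2\log(2\pi e)+O_P(\sqrt N)$. By Theorem 3, with probability tending to one, every candidate in the statement satisfies $\log\rho\le-cs+O_P(N^{-1/2})$, and hence $\rho\le1-cs/2$.

Since $|\epsilon|/\sqrt N=1+O_P(N^{-1/2})$, the triangle inequality gives $|f'-f^0|/\sqrt N\ge cs/4$. Thus $\mathrm{err}(f')\ge c^2(\log N)^{-9/2}/16$, which exceeds $(\log N)^{-5}$ for large $N$. $\blacksquare$
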